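\documentclass[11pt]{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{A\arabic{lem}}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cP}{\mathcal P}
\newcommand{\Plin}{\mathcal P_{\rm lin}}
\newcommand{\sym}{\mathrm{sym}}
\newcommand{\ub}{\underline b}
\newcommand{\uk}{\underline k}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\bfseries\Large A Li\'enard--Rayleigh Dichotomy for PID and Smooth Regulation of Second-Order MIMO Systems with Odd Monotone Dampers of Unknown Strength and Placement\par}
\end{center}
\begin{center}
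Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract:}\quad
The Routh--Hurwitz inequalities are known to give the exact PID gain region of second-order MIMO nonlinear systems under certain structural assumptions on the damping. We determine which structure is necessary. The plants have unit mass, at least two degrees of freedom, and a conservative position force with a one-sided stiffness bound. Their damping is assembled from linear dampers and a prescribed family of nonlinear ones, with unknown strengths, placements and speed scales. Each damper is smooth, odd and monotone in the velocity and, unless it is scalar, bounded in the position. Regulation means global convergence to a locally exponentially stable equilibrium at the setpoint. We prove that some smooth, finite-dimensional, time-invariant controller regulates all these plants if and only if either every damper has the Li\'enard form $\nabla^2S(q)\dot q$ or every damper has the Rayleigh form $\nabla R(\dot q)$. In these two cases PID control succeeds on the whole Routh--Hurwitz region. In every other case, any such controller that regulates the linear plants has a periodic orbit with a plant containing at most two nonlinear dampers. In particular, the two forms cannot be mixed. For dampers with symmetric bounded velocity Jacobians and total strength at most $\Lambda$, the lack of a common form reduces the admissible integral gain to the sharp order $1/\Lambda$ as $\Lambda\to\infty$.

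\section{Introduction}

Most feedback loops in service are proportional-integral-derivative (PID) loops \citep{AH}, and many of them act on mechanical plants whose friction is nonlinear and poorly known. A theory of such loops has two questions to answer: which gains work, and for which classes of plants any gains can work.

The first question has seen rapid progress. \citet{ZG} gave an explicit gain region for uncertain scalar second-order systems. \citet{XZ} studied multi-input multi-output (MIMO) systems with a conservative position force. They obtained a sufficient region and a larger necessary region, the latter given by the Routh--Hurwitz inequalities of one linear plant. They showed that the necessary region is sufficient when the damping has the form $\nabla^2S(q)\dot q$, and proposed relaxing their structural assumptions as a further problem. \citet{ZZG} then proved that the Routh--Hurwitz region is exact for scalar plants with one-sided derivative bounds, and for MIMO plants whose two partial Jacobians are symmetric and bounded above. Their result covers damping of the form $\nabla R(\dot q)$. \citet{Z} found the exact region for uniform exponential regulation of non-affine MIMO plants with norm-bounded state Jacobians.

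Less is known about the second question. An unrestricted skew part in either Jacobian defeats diagonal PID gains \citep[Proposition~2.8]{ZZG}, and a specially constructed manipulator defeats scalar gains \citep{ZZGrobot}. Static friction in excess of sliding friction causes hunting \citep{AA}, whereas monotone Coulomb friction on a single mass does not \citep{B}. These results do not tell us whether the two forms of damping above merely suit the known Lyapunov functions. Nor do they tell us whether the forms can be combined, or whether a more elaborate controller could do without them.

We answer these questions for plants with at least two degrees of freedom, built from an arbitrary family of smooth odd monotone dampers whose strengths, placements and speed scales are unknown. Vector-valued dampers are assumed bounded in the position. There are three results.
\begin{enumerate}
\item A smooth finite-dimensional time-invariant controller that regulates all such plants, globally and with local exponential stability, exists exactly when the dampers are all of the first form or all of the second. PID control then works on the full Routh--Hurwitz region. Thus the gain region is either full or empty, and no controller of this general kind regulates a class that PID cannot.
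\item For one fixed bounded monotone damping matrix $E(q)$ of unknown strength, acting together with unknown linear forces, a linear regulator exists exactly when $E$ is a Hessian. This is a converse to the structural assumption of \citet{XZ}.
\item If the dampers have symmetric bounded velocity Jacobians but no common form, and the total damping is bounded by a large $\Lambda$, then the largest admissible integral gain is of order $1/\Lambda$.
\end{enumerate}

The mechanism is as follows. A heavily damped plant and an integrator form a slow oscillator, in which damping plays the role of inertia and stiffness plays the role of damping. A friction force $G$ feeds this oscillator through $\int q^\top G\dd t$, and passivity does not fix the sign of this integral. For an odd friction law, reversing the motion reverses the sign, so the integral must vanish along the slow oscillations. The first two terms of its expansion are enough to force the two forms.

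Section~2 formulates the problem and Section~3 states the results. They are proved in Section~4, with the help of four lemmas collected in Appendix~A. Section~5 concludes.

\section{Problem Formulation}

\subsection{Notation}

We write $|x|$ for the Euclidean norm, $\|M\|$ for the induced matrix norm, and $M^{\sym}=(M+M^\top)/2$. The relations $\succeq$ and $\succ$ are used only between real symmetric matrices. The standard basis vectors are $e_1,e_2,\dots$. Smooth means $C^\infty$.

Let $H^r$ be the Sobolev space of real vector-valued $2\pi$-periodic functions of $\tau$, and put $\langle y,z\rangle=\int_0^{2\pi}y^\top z\dd\tau$. A prime or $\partial$ denotes $\mathrm d/\mathrm d\tau$, and $\partial^{-1}$ is the zero-mean primitive of a zero-mean function. The projections onto the harmonics $|k|=1$ and $|k|\ge2$ are $\Pi_1$ and $\Pi_2$. For a rational matrix $Z$, the operator $Z(\omega\partial)$ multiplies the $k$th Fourier coefficient by $Z(ik\omega)$. We use the standard fact that composition with a smooth function is a smooth map on $H^1$, with derivative bounded on bounded sets.

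\subsection{The control system}

Throughout, $n\ge2$, $L_1,L_2\ge0$ and $\ub>0$ are fixed. The plant is
\begin{equation}\label{plant}
\dot q=v,\qquad \dot v=f(q,v)+bu,\qquad q,v,u\in\R^n,
\end{equation}
where $f$ and the constant $b\ge\ub$ are unknown. For a setpoint $y^*\in\R^n$ let $e=y^*-q$. The PID controller with scalar gains is
\begin{equation}\label{pid}
\dot\xi=e,\qquad u=k_pe+k_i\xi+k_d\dot e .
\end{equation}
We compare it with all \emph{smooth controllers}
\begin{equation}\label{ctrl}
\dot\xi=\alpha(\xi,e,\dot e),\qquad u=\beta(\xi,e,\dot e),
\end{equation}
where $\alpha,\beta$ are smooth and $\xi$ ranges over a Euclidean space of any finite dimension. The controller may depend on $y^*$, but not on $f$ or $b$. Hence \eqref{ctrl} includes matrix and nonlinear PID laws and every smooth time-invariant dynamic state feedback. It is called \emph{linear} if $\alpha$ and $\beta$ are affine.

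\begin{defn}\label{def}
A controller \emph{regulates} a class of functions $f$ if, for each $f$ in the class, each $b\ge\ub$ and each $y^*$, the closed loop has a locally exponentially stable equilibrium $(q,v,\xi)=(y^*,0,\xi^*)$ to which every solution converges.
\end{defn}

Local exponential stability is equivalent to the closed-loop Jacobian being Hurwitz \citep{K}.

\section{The Main Results}

A \emph{damper} is a smooth map $g:\R^m\times\R^m\to\R^m$, for some $m\ge1$, that satisfies the next two assumptions.

\begin{assum}\label{as1}
$g(q,-v)=-g(q,v)$ and $(\partial g/\partial v)^{\sym}\succeq0$ everywhere.
\end{assum}

\begin{assum}\label{as2}
If $m\ge2$, then $g(\cdot,v)$ is bounded for each fixed $v$.
\end{assum}

A \emph{mounting} of $g$ is a force on $\R^n$ of the form
\begin{equation}\label{mount}
\lambda A^\top g(Aq+c,\ \sigma Av),\qquad \lambda,\sigma>0,\quad A\in\R^{m\times n},\quad c\in\R^m .
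\end{equation}
Let $\cD$ be any family of dampers, possibly of different dimensions. The class $\cP(\cD)$ consists of all functions
\begin{equation}\label{class}
f(q,v)=\nabla U(q)+L_2v-G(q,v),
\end{equation}
where $U$ is smooth with $\nabla^2U\preceq L_1I$, and $G$ is the sum of a linear damper $Dv$, $D\succeq0$, and finitely many mountings of members of $\cD$. It always contains the class of linear plants
\[
\Plin=\{-Kq-Dv-c:\ K\succeq-L_1I,\ D\succeq-L_2I,\ c\in\R^n\}.
\]

\begin{rem}
Assumption~\ref{as1} says that friction is the same in both directions of motion and is incrementally passive. Assumption~\ref{as2} holds if $\partial g/\partial v$ is bounded, and also if $g$ does not depend on $q$. In \eqref{mount}, $\lambda$ is the strength of the device and $1/\sigma$ is its speed scale. The device moves with the coordinates $Aq+c$, and $A^\top$ transmits its force by the principle of virtual work. As in \citet{XZ}, $L_1$ and $L_2$ bound the negative stiffness and the negative damping.
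\end{rem}

We say that $g$ is of \emph{Li\'enard type} if $g=\nabla^2S(q)v$, and of \emph{Rayleigh type} if $g=\nabla R(v)$, for some scalar function $S$ or $R$. By Assumption~\ref{as1} these functions are convex. The family $\cD$ is \emph{pure} if all its members are of Li\'enard type or all its members are of Rayleigh type. The Routh--Hurwitz region is
\[
\Omega_{\rm pid}=\{(k_p,k_i,k_d):\ k_p>L_1,\ k_d>L_2,\ 0<k_i<(k_p-L_1)(k_d-L_2)\}.
\]

\begin{thm}\label{main}
Let $n\ge2$ and let $\cD$ be a family of dampers satisfying Assumptions~\ref{as1} and~\ref{as2}. The following are equivalent.
\begin{enumerate}
\item[(i)] Some smooth controller \eqref{ctrl} regulates $\cP(\cD)$.
\item[(ii)] The PID controller \eqref{pid} regulates $\cP(\cD)$ exactly when $(\ub k_p,\ub k_i,\ub k_d)\in\Omega_{\rm pid}$.
\item[(iii)] $\cD$ is pure.
\end{enumerate}
Moreover, suppose that $\cD$ is not pure and that a smooth controller regulates $\Plin$. Then for $b=\ub$, any $y^*$ and any $\varrho>0$, there is an $f\in\cP(\cD)$, with quadratic $U$ and at most two mountings, for which the closed loop has a periodic solution with $e$ nonconstant and $\max|e|<\varrho$.
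\end{thm}

\begin{rem}
The new content is the necessity of (iii) and the periodic solutions. For (iii)$\Rightarrow$(ii) we use the Lyapunov functions of \citet{XZ} and \citet{ZZG}, and we repeat the short computations. The former paper bounds $\partial f/\partial q$ at every velocity, which forces $\nabla^2S$ to be constant. Its Lyapunov function needs that bound only at $v=0$, as in \eqref{class}.
\end{rem}

\begin{rem}\label{example}
The van der Pol damper $q^2v$ and the Rayleigh damper $v^3$ each form a pure family, but their union is not pure. Concretely, let $a_1,a_2\in\R^2$ be unit vectors at an angle of $\pi/6$, and consider
\[
\ddot q+D\dot q+Kq+\lambda_1a_1(a_1^\top q)^2a_1^\top\dot q+\lambda_2a_2(a_2^\top\dot q)^3=\ub u,\qquad D,K\succ0,\quad\lambda_1,\lambda_2\ge0 .
\]
Each PID controller with $\ub(k_p,k_i,k_d)\in\Omega_{\rm pid}$ regulates all these plants with $\lambda_1\lambda_2=0$. It has a periodic orbit for some plant with $\lambda_1\lambda_2>0$; see Step~3 of the proof. A single device can also fail the test. An example is $(2+\tanh q)\tanh v$, a smoothed Coulomb friction whose level depends on the position.
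\end{rem}

For damping that is linear in the velocity, and for linear controllers, the freedom of placement is not needed.

\begin{prop}\label{single}
Let $n\ge2$ and let $E:\R^n\to\R^{n\times n}$ be smooth and bounded, with $E^{\sym}\succeq0$. Some linear controller regulates the class
\[
\{f_0(q,v)-\lambda E(q)v:\ f_0\in\Plin,\ \lambda\ge0\}
\]
if and only if $E=\nabla^2S$ for some scalar function $S$.
\end{prop}

Finally, suppose that the damping has a known bound. Let $\cP_\Lambda(\cD)$ consist of the functions \eqref{class} with $\|\partial G/\partial v\|\le\Lambda$ everywhere, and write
\[
\uk_0=\ub k_i,\qquad \uk_1=\ub k_p-L_1,\qquad \uk_2=\ub k_d-L_2 .
\]
If $\cD$ is pure and $\uk_1,\uk_2>0$, the admissible integral gains are $0<\uk_0<\uk_1\uk_2$ for every $\Lambda$. Otherwise the following holds.

\begin{thm}\label{finite}
Let $n\ge2$. Suppose that $\cD$ is not pure and that $\partial g/\partial v$ is symmetric and bounded for each $g\in\cD$. There is a constant $M\ge2$, depending only on $\cD$ and $n$, such that whenever $\uk_1,\uk_2>0$ and $\Lambda>M\max\{\uk_2,\uk_1/\uk_2\}$, the PID controller
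\begin{enumerate}
\item[(i)] regulates $\cP_\Lambda(\cD)$ if $0<\uk_0<\uk_1^2/\Lambda$;
\item[(ii)] does not regulate $\cP_\Lambda(\cD)$ if $\uk_0\ge M\uk_1^2/\Lambda$.
\end{enumerate}
\end{thm}

\begin{rem}
The condition on $\Lambda$ gives $M\uk_1^2/\Lambda<\uk_1\uk_2$. For any $\Lambda>0$ it can be met by taking first $\uk_2$ and then $\uk_1$ small. So, for these families, some Routh--Hurwitz gains fail however weak the dampers are. Linearization at the setpoint cannot detect this, because it always yields a member of $\Plin$.
\end{rem}

\section{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{main}]
Since $\Omega_{\rm pid}$ is nonempty, (ii) implies (i).

\medskip\noindent\textbf{Sufficiency: (iii)$\Rightarrow$(ii).}
For $f=L_1q+L_2v$ and $b=\ub$, each coordinate of the PID loop has characteristic polynomial $s^3+\uk_2s^2+\uk_1s+\uk_0$. The gain condition is therefore necessary.

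Assume that it holds, and put $k_0=bk_i$, $k_1=bk_p-L_1$, $k_2=bk_d-L_2$. With $\vartheta=b/\ub\ge1$ we have
\begin{equation}\label{scale}
k_0=\vartheta\uk_0,\qquad k_1\ge\vartheta\uk_1,\qquad k_2\ge\vartheta\uk_2 .
\end{equation}
Hence we can choose $\mu$ with $k_0/k_1<\mu<k_2$. Set $y=q-y^*$, $w=k_0\xi+\nabla U(y^*)$ and
\[
\Phi(y)=\tfrac12bk_p|y|^2-U(y^*+y)+U(y^*)+\nabla U(y^*)^\top y .
\]
Then $\Phi(0)=0$, $\nabla\Phi(0)=0$, $\nabla^2\Phi\succeq k_1I$, and the closed loop is
\begin{equation}\label{loop}
\dot y=v,\qquad \dot v=w-\nabla\Phi(y)-k_2v-G(q,v),\qquad \dot w=-k_0y .
\end{equation}
The function
\[
V_0=\tfrac12|v|^2+\Phi(y)-w^\top y+\mu y^\top v+\tfrac{\mu k_2}{2}|y|^2+\tfrac{\mu}{2k_0}|w|^2
\]
is positive definite and radially unbounded, because
\[
V_0\ge\tfrac12|v+\mu y|^2+\tfrac{\mu}{2k_0}\big|w-\tfrac{k_0}{\mu}y\big|^2+\tfrac12\big(k_1-\tfrac{k_0}\mu+\mu(k_2-\mu)\big)|y|^2 .
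\]
Along \eqref{loop},
\begin{equation}\label{V0}
\dot V_0\le-(k_2-\mu)|v|^2-(\mu k_1-k_0)|y|^2-(v+\mu y)^\top G .
\end{equation}
Each of the two types is preserved by mountings and sums, and $Dv$ has both types. So there are two cases.

\emph{Case $G=\nabla^2S(q)v$ with $S$ convex.} The function $B=S(y^*)-S(q)+y^\top\nabla S(q)$ is nonnegative, and $\dot B=y^\top G$. Since $v^\top G\ge0$, the derivative of $V_0+\mu B$ is at most $-(k_2-\mu)|v|^2-(\mu k_1-k_0)|y|^2$.

\emph{Case $G=\nabla R(v)$ with $R$ convex and $R(0)=0$.} Let $r=k_0/\mu$ and $\zeta=w-\mu v$. The functions $\tilde\Phi(y)=\Phi(y)-\frac r2|y|^2$ and $\tilde R(v)=R(v)+\frac{k_2-\mu}2|v|^2$ are strongly convex. With $p=\zeta-\nabla\tilde\Phi(y)-\nabla\tilde R(v)$, we have $\dot v=p-ry$ and $\dot\zeta=-\mu p$. Following \citet[Lemma~3.2]{ZZG}, define
\[
V=\tfrac12|v|^2+\Phi(y)+\max_{\eta\in\R^n}\big\{\zeta^\top\eta-\mu^{-1}\tilde R(\mu\eta)-\tilde\Phi(y+\eta)\big\}.
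\]
The choice $\eta=0$ shows that $V$ bounds $|y|$ and $|v|$, and the choice $\eta=\zeta/|\zeta|$ then shows that it bounds $|\zeta|$. The maximizer is unique and smooth in $(y,\zeta)$, and it satisfies $\zeta=\nabla\tilde R(\mu\eta)+\nabla\tilde\Phi(y+\eta)$. Therefore
\begin{align*}
\dot V&=-(\mu\eta-v)^\top\big[\nabla\tilde R(\mu\eta)-\nabla\tilde R(v)\big]-\mu\eta^\top\big[\nabla\tilde\Phi(y+\eta)-\nabla\tilde\Phi(y)\big]\\
&\le-(k_2-\mu)|\mu\eta-v|^2-\mu(k_1-r)|\eta|^2 .
\end{align*}

In both cases all solutions are bounded, and the derivative vanishes only where $v=0$. A solution of \eqref{loop} with $v\equiv0$ has $y$ and $w=\nabla\Phi(y)$ constant, so $y=w=0$. LaSalle's principle gives global convergence. The linearization at the equilibrium is the closed loop of a plant in $\Plin$. By the first case all its solutions converge, so it is Hurwitz. This proves (ii).

\medskip\noindent\textbf{Necessity.}
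We prove the last assertion of the theorem. It gives (i)$\Rightarrow$(iii), since $\Plin\subset\cP(\cD)$ and a nonconstant periodic solution does not converge. Both classes are invariant under translations of $q$, so we take $y^*=0$, and we fix $b=\ub$.

\medskip\noindent\emph{Step 1: two test quantities.}
An \emph{ellipse} is a curve $y_1=p_1\cos\tau+p_2\sin\tau$ with $p_1,p_2\in\R^n$ linearly independent. Let $P\succ0$, and let $G(q,v)$ be smooth and odd in $v$. Write $G[y]=G(y,y')$ and $W(y)=\langle y,G[y]\rangle$, and define
\begin{equation}\label{tests}
z_1=-P^{-1}(\partial+\partial^{-1})^{-1}\Pi_2G[y_1],\qquad
W_1=W(y_1),\qquad W_2=\frac{\mathrm d}{\mathrm d\eps}\Big|_{\eps=0}W(y_1+\eps z_1).
\end{equation}
We call $G$ \emph{$P$-active} if $(W_1,W_2)\ne(0,0)$ for some ellipse.

\medskip\noindent\emph{Step 2: an active force produces an oscillation.}
Let the controller regulate $\Plin$. The equilibrium for $f=0$ satisfies $\alpha(\xi^*,0,0)=0$ and $\beta(\xi^*,0,0)=0$. It is thus an equilibrium, and hence the only one, for every linear plant with $c=0$. Shift $\xi^*$ to $0$ and write
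\begin{equation}\label{lin}
\alpha=B_0\xi+B_1e+B_2\dot e+\tilde\alpha,\qquad \ub\beta=C_0\xi+C_1e+C_2\dot e+\tilde\beta,
\end{equation}
where $\tilde\alpha,\tilde\beta$ and their first derivatives vanish at $0$. The linear part has transfer matrix
\begin{equation}\label{T}
T(s)=C_0(sI-B_0)^{-1}(B_1+sB_2)+C_1+sC_2 .
\end{equation}
By Lemma~\ref{linear}, $[B_0\ B_1]$ is onto, the poles of $T$ on the imaginary axis are simple, and $P:=\lim_{s\to0}sT(s)$ is symmetric positive definite.

Suppose that $G$ is $P$-active. Apply Lemma~\ref{periodic} with $Z(s)=T(s)-P/s$ and with $\Sigma$ the set of $\omega_0>0$ for which $i\omega_0$ is an eigenvalue of $B_0$. Fix the resulting $\eps$ and one small admissible $\omega$. Then $\omega\partial-B_0$ is invertible on zero-mean functions. We look for a plant
\begin{equation}\label{bad}
f(q,v)=-\frac{\kappa}{\omega}q-\frac{P+D}{\omega^2}v-c-\frac{\eps\delta}{\omega}\,G\Big(\frac q\delta-y_0,\ \frac{v}{\delta\omega}\Big)
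\end{equation}
and a solution $q(t)=\delta(y_0+y(\omega t))$, $\xi(t)=\delta\chi(\omega t)$. Here $\delta>0$, $y_0$ is a constant vector, and $y$ has zero mean. Denote the scaled remainders by
\begin{equation}\label{rem}
r=(r_1,r_2)=\delta^{-1}(\tilde\alpha,\tilde\beta)\big(\delta\chi,\,-\delta(y_0+y),\,-\delta\omega y'\big).
\end{equation}

First regard $r\in H^1$ as given, and split $r_1=\bar r_1+\tilde r_1$ into its mean and the rest. The controller equation is
\[
\omega\chi'=B_0\chi-B_1(y_0+y)-\omega B_2y'+r_1 .
\]
Its mean, $B_0\bar\chi-B_1y_0+\bar r_1=0$, is solved for $(\bar\chi,y_0)$ by a fixed right inverse of $[B_0\ \,{-B_1}]$. The rest is solved by $\chi-\bar\chi=(\omega\partial-B_0)^{-1}(\tilde r_1-B_1y-\omega B_2y')$. After we substitute this and multiply by $\omega/\delta$, the plant equation becomes
\begin{equation}\label{slow}
\omega^3y''+(P+D)y'+\kappa y+P\partial^{-1}y+\omega Z(\omega\partial)y+\eps G[y]+h=\text{constant},
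\end{equation}
where $h=-\omega C_0(\omega\partial-B_0)^{-1}\tilde r_1-\omega r_2$. Any value of the constant can be matched by the choice of $c$. For small $r$, Lemma~\ref{periodic} provides a solution $(y,D,\kappa)$ that depends smoothly on $r$ and has $y\in H^2$, $\Pi_1y\ne0$, $P+D\succ0$ and $\kappa>0$.

It remains to satisfy \eqref{rem}. Its right side is now a function of $(\delta,r)$ with values in $H^1$. It extends smoothly to $\delta=0$, where it vanishes identically. The implicit function theorem gives a solution $r=O(\delta)$ for all small $\delta$.

We have obtained a periodic solution of the closed loop with $q$ nonconstant and of size $O(\delta)$. The first three terms of \eqref{bad} form a member of $\Plin$. If $G$ is a sum of at most two mountings, so is the rescaled force in the last term. If the controller is linear, then $r=0$ and $y_0=0$, and we may take $\delta=1$.

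The theorem will therefore follow from this claim:
\begin{equation}\label{claim}
\parbox{0.86\textwidth}{\itshape If $\cD$ is not pure, then for every $P\succ0$ some sum of at most two mountings of members of $\cD$ is $P$-active.}
\end{equation}

\medskip\noindent\emph{Step 3: the interaction of two dampers.}
A \emph{trace} of $\cD$ is a scalar law
\[
\gamma(s,\nu)=\ell^\top g(c+\rho s\ell,\ \sigma\nu\ell),\qquad g\in\cD,\quad c,\ell\in\R^m,\quad\rho,\sigma>0 .
\]
For any $a\in\R^n$, the force $a\gamma(a^\top q,a^\top v)$ is a mounting of $g$, with $A=\rho\ell a^\top$. Along $(s,\nu)=(\cos\tau,-\sin\tau)$ define
\[
F=\gamma,\qquad Y=\gamma+s\gamma_s-(s\gamma_\nu)' .
\]
Thus $Y$ is the variational derivative of $\int s\,\gamma(s,s')\dd\tau$ at $s=\cos\tau$. Both functions are odd in $\tau$, so $F=\sum_kF_k\sin k\tau$ and $Y=\sum_kY_k\sin k\tau$.

Take two traces $\gamma^1,\gamma^2$ and angles $\theta_1=0$, $\theta_2=\theta$. Put
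\[
y_1=P^{-1/2}(e_1\cos\tau+e_2\sin\tau),\qquad a_j=P^{1/2}(e_1\cos\theta_j+e_2\sin\theta_j),
\]
and $G=\sum_{j=1}^2a_j\gamma^j(a_j^\top q,a_j^\top v)$. Then $a_j^\top y_1=\cos(\tau-\theta_j)$ and $a_i^\top P^{-1}a_j=\cos(\theta_i-\theta_j)$. Since $(\partial+\partial^{-1})\cos k\tau=-(k-1/k)\sin k\tau$,
\[
z_1=\sum_{j=1}^2P^{-1}a_j\sum_{k\ge2}\frac{k}{k^2-1}F^j_k\cos k(\tau-\theta_j).
\]
We have $W_2=\sum_i\int_0^{2\pi}Y^i(\tau-\theta_i)\,a_i^\top z_1\dd\tau$. Also, $\sin k(\tau-\theta_i)\cos k(\tau-\theta_j)$ has integral $\pi\sin k(\theta_j-\theta_i)$. Hence
\begin{equation}\label{W2}
W_2=\pi\cos\theta\sum_{k\ge2}\frac{k}{k^2-1}\big(Y^1_kF^2_k-Y^2_kF^1_k\big)\sin k\theta .
\end{equation}
For $\gamma^1=s^2\nu$ and $\gamma^2=\nu^3$ one finds $Y^1=0$, $F^1_3=-\frac14$ and $Y^2_3=-2$, so $W_2=-\frac{3\pi}{16}\cos\theta\sin3\theta$. For fixed $G$ and $y_1$, replacing $P=I$ by $P=\uk_0I$ only divides $W_2$ by $\uk_0$. Together with Step~2 this gives the example in Remark~\ref{example}, where the integrator absorbs the constant $c$.

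We shall need only the third harmonic. From $F'=\nu\gamma_s-s\gamma_\nu$ we get $Y=F+F''+s\gamma_s-(\nu\gamma_s)'$. Integration by parts and the identity $\cos\tau\sin3\tau-3\sin\tau\cos3\tau=8\sin^3\tau\cos\tau$ give
\begin{equation}\label{J}
J(\gamma):=Y_3+8F_3=\frac8\pi\int_0^{2\pi}\gamma_s(\cos\tau,-\sin\tau)\sin^3\tau\cos\tau\dd\tau .
\end{equation}

\medskip\noindent\emph{Step 4: proof of \eqref{claim}.}
Fix $P\succ0$ and assume that no sum of at most two mountings is $P$-active. We show that $\cD$ is pure.

Use $W_1=0$ for one mounting on the ellipse $e_1\cos\tau+e_2\sin\tau$. Since $A$ is arbitrary, each $g\in\cD$ satisfies
\begin{equation}\label{first}
\int_0^{2\pi}y^\top g(c+y,\sigma y')\dd\tau=0\quad\text{for }y=p_1\cos\tau+p_2\sin\tau,
\end{equation}
for all $c,p_1,p_2\in\R^m$ and $\sigma>0$. By Lemma~\ref{integrable},
\begin{equation}\label{R}
g=\nabla_vR,\qquad R(q,v)=\int_0^1v^\top g(q,tv)\dd t,
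\end{equation}
and $g$ is of Li\'enard type if it is linear in $v$. So $\cD$ is pure if all its members are linear in $v$.

Suppose instead that some $g\in\cD$ is not linear in $v$. Then $\varphi(\nu)=\ell^\top g(c,\nu\ell)$ is nonlinear for some $c$ and $\ell$. Indeed, otherwise \eqref{R} would give $R=\frac12v^\top\frac{\partial g}{\partial v}(q,0)v$, and $g$ would be linear in $v$. As $\varphi$ is odd, its third derivative $\varphi^{(3)}$ is even and not identically zero.

The expression \eqref{W2} vanishes for all $\theta$, so each coefficient of its sine series is zero. For $k=3$ this says that
\begin{equation}\label{cross}
J(\gamma^1)F_3^2=J(\gamma^2)F_3^1\qquad\text{for all traces }\gamma^1,\gamma^2 ,
\end{equation}
where superscripts still label the two traces. Take $\gamma^2=\ell^\top g(c+\rho s\ell,\sigma\nu\ell)$ and let $\rho\to0$. Then $J(\gamma^2)\to0$, while
\[
F^2_3\to\frac2\pi\int_{-1}^1\varphi(\sigma x)\frac{4x^3-3x}{\sqrt{1-x^2}}\dd x
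=\frac{2\sigma^3}{15\pi}\int_{-1}^1\varphi^{(3)}(\sigma x)(1-x^2)^{5/2}\dd x .
\]
The equality follows from three integrations by parts, since the weight on the left is $-\frac1{15}$ times the third derivative of $(1-x^2)^{5/2}$. By Lemma~\ref{abel}, the limit is nonzero for some $\sigma$. It follows from \eqref{cross} that $J$ vanishes on every trace of $\cD$.

Now let $g$ be \emph{any} member of $\cD$, fix $c$ and $\ell$, and put $\gamma(s,\nu)=\ell^\top g(c+s\ell,\nu\ell)$. By \eqref{J} and oddness,
\[
\int_0^{2\pi}\gamma_s(\rho\cos\tau,\sigma\sin\tau)\sin^3\tau\cos\tau\dd\tau=0\qquad(\rho,\sigma>0).
\]
Differentiate at $\rho=0$ and substitute $x=\sin\tau$. The even function $\phi(\nu)=\nu^3\gamma_{ss}(0,\nu)$ then satisfies $\int_{-1}^1\phi(\sigma x)\sqrt{1-x^2}\dd x=0$ for all $\sigma>0$. By Lemma~\ref{abel}, $\gamma_{ss}(0,\cdot)=0$. Since $c$ is arbitrary, $\gamma$ is affine in $s$. Assumption~\ref{as1} gives $\nu\gamma\ge0$ for all $s$, so $\gamma$ does not depend on $s$. By \eqref{R},
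\[
R(q+sv,v)=R(q,v)\qquad\text{for all }s,q,v .
\]
If $m=1$, this already shows that $R$ does not depend on $q$. If $m\ge2$, differentiation in $q$ gives $\nabla_qR(q+sv,v)=\nabla_qR(q,v)$, and differentiation in $v$ then gives
\[
s\nabla_qR(q,v)=g(q,v)-g(q+sv,v).
\]
By Assumption~\ref{as2} the right side is bounded in $s$, so $\nabla_qR=0$. Every member of $\cD$ is thus of Rayleigh type. This proves \eqref{claim} and the theorem.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{single}]
Sufficiency follows from Theorem~\ref{main}. Conversely, let a linear controller regulate the class. Fix $y^*$, use $q-y^*$ as the position variable, and put $G(q,v)=E(y^*+q)v$. If $W_1\ne0$ on some ellipse, Step~2 applies with $\delta=1$ and $y_0=0$. The plant \eqref{bad} then belongs to the class, with $\lambda=\eps/\omega^2$, and has a nonconstant periodic solution. This is impossible, so $W_1=0$ for all ellipses and all $y^*$. By continuity in $p_1,p_2$ and linearity in $v$, the law $g=E(q)v$ satisfies \eqref{first}. Lemma~\ref{integrable} shows that $E$ is a Hessian.
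\end{proof}

\begin{proof}[Proof of Theorem~\ref{finite}]
(i) We have $G=\bar Ev$ with $\bar E=\int_0^1\frac{\partial G}{\partial v}(q,tv)\dd t$ and $0\preceq\bar E\preceq\Lambda I$. Completing the square gives $-(v+\mu y)^\top\bar Ev\le\frac14\mu^2\Lambda|y|^2$. Take $\mu=2\uk_1/\Lambda$. Then $\mu<\uk_2\le k_2$, and by \eqref{scale},
\[
\mu k_1-k_0\ge\vartheta(\mu\uk_1-\uk_0)>\uk_1^2/\Lambda=\tfrac14\mu^2\Lambda .
\]
So the right side of \eqref{V0} is bounded by a negative definite form in $(y,v)$. Global convergence and local exponential stability follow as in Theorem~\ref{main}.

(ii) If $\uk_0\ge\uk_1\uk_2$, the plant $L_1q+L_2v$ is not regulated. Assume therefore that $\uk_0<\uk_1\uk_2$. Since $\uk_1\uk_2=\uk_2^2(\uk_1/\uk_2)$, this gives $\uk_0<(\Lambda/M)^3$.

By \eqref{claim}, some sum $G$ of mountings is $I$-active. Apply Lemma~\ref{periodic} with $P=I$, $Z=0$, $\Sigma=\emptyset$ and $h=0$. It gives $\eps,\kappa_0,\omega_*>0$, depending only on $G$, such that for every $\omega\in(0,\omega_*]$ the equation
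\begin{equation}\label{norm}
\omega^3y''+(I+D)y'+\kappa y+\partial^{-1}y+\eps G[y]=\text{constant}
\end{equation}
has a nonconstant zero-mean solution for some symmetric $D$ with $\|D\|\le\frac12$ and some $\kappa\ge\kappa_0$. Set
\[
M_0=\tfrac32+\eps\sup\|\partial G/\partial v\|,\qquad M=M_0\max\{2,\kappa_0^{-2},\omega_*^{-2}\},\qquad \varpi=(M_0\uk_0/\Lambda)^{1/2}.
\]
Take $\omega=\varpi\uk_0^{-1/3}$. Then $\omega\le(M_0/M)^{1/2}\le\omega_*$. Multiplying \eqref{norm} by $\uk_0/\varpi$ shows that $q(t)=y(\varpi t)$ satisfies
\[
\ddot q+\frac{\Lambda}{M_0}(I+D)\dot q+\frac{\uk_0\kappa}{\varpi}q+\uk_0\int_0^tq+\frac{\uk_0\eps}{\varpi}G(q,\dot q/\varpi)=\text{constant}.
\]
The linear damping matrix is at least $\frac{\Lambda}{2M_0}I\succeq\uk_2I$. The stiffness is at least $\kappa_0(\uk_0\Lambda/M_0)^{1/2}\ge\uk_1$. This equation is therefore the PID loop, with $y^*=0$ and $b=\ub$, of a plant \eqref{class}. After $\uk_2\dot q$ is subtracted, the damping has a velocity Jacobian of norm at most $(\Lambda/M_0)M_0=\Lambda$. The plant thus lies in $\cP_\Lambda(\cD)$ and is not regulated.
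\end{proof}

\section{Conclusion}

For plants with at least two degrees of freedom, and dampers of unknown mounting that satisfy Assumptions~\ref{as1} and~\ref{as2}, we have found all the families of dampers that a smooth controller can regulate in the sense of Definition~\ref{def}. They are the Li\'enard families and the Rayleigh families, and PID control handles both on the whole Routh--Hurwitz region. In this setting, the structural assumptions behind the known Lyapunov functions can be neither relaxed nor merged.

Several questions remain. The proof needs $n\ge2$ and does not cover friction that differs between the two directions of motion. It also leaves out vector dampers that are unbounded in the position, such as the one with $R(q,v)=(q_1v_2-q_2v_1)^2$. The periodic solutions are shown to exist, and their stability is not determined. Finally, the negative results do not apply to nonsmooth or time-varying controllers, or to adaptive controllers that have no exponentially stable equilibrium.

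\appendix
\section{Technical Lemmas}

The first lemma is in the spirit of the internal model principle \citep{FW}.

\begin{lem}\label{linear}
Let a smooth controller regulate $\Plin$, with linear part \eqref{lin} and transfer matrix \eqref{T}. Then $[B_0\ B_1]$ is onto, every pole of $T$ on the imaginary axis is simple, and $P=\lim_{s\to0}sT(s)$ is symmetric positive definite.
\end{lem}

\begin{proof}
If $\ell\ne0$ and $\ell^\top[B_0\ B_1]=0$, then $\ell^\top(\xi+B_2q)$ is conserved by the linearized closed loop. This is impossible, since that loop is Hurwitz.

For $K,D\succeq0$ let $\Delta(s)=s^2I+sD+K+T(s)$. The linearized loop has transfer matrix $-\Delta^{-1}$ from $c$ to $q$. Hence $\Delta^{-1}$ has no pole in $\operatorname{Re}s\ge0$, and $\det\Delta\ne0$ at all points of this half-plane that are not poles of $T$. By the implicit function theorem, the equilibrium continues smoothly to small $c$. It is the only equilibrium, so it has $q=0$. Differentiating in $c$ shows that $\Delta^{-1}$ vanishes at $s=0$.

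Let $i\omega_0$ be a pole of $T$ of order $p$, with leading coefficient $N\ne0$. There is a $Q\succ0$ for which $QN$ has an eigenvalue $\nu\ne0$. Otherwise $\operatorname{tr}QN=\operatorname{tr}\big((QN)^2\big)=0$ for all $Q\succ0$, and hence for all symmetric $Q$. The first identity gives $N^\top=-N$. The second, with $Q=e_je_j^\top+e_ke_k^\top$, gives $N_{jk}^2=0$, a contradiction.

Suppose that $\omega_0\ne0$. Take $(K,D)=\lambda(t_0Q^{-1},t_1Q^{-1})$, where $(t_0,t_1)$ is $(1,0)$ or $(0,1)$. As $\lambda\to\infty$,
\[
\lambda^{-1}Q\Delta(i\omega_0+\lambda^{-1/p}\zeta)\to(t_0+i\omega_0t_1)I+\zeta^{-p}QN
\]
locally uniformly in $\operatorname{Re}\zeta>0$. By Hurwitz's theorem on zeros of analytic functions, the determinant of the limit has no zero there. So neither $\zeta^p=-\nu$ nor $\zeta^p=-\nu/(i\omega_0)$ has a root with positive real part. For $p\ge3$ each equation has such a root, and for $p=2$ at least one does. Thus $p=1$.

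Suppose that $\omega_0=0$. Take $K=0$ and $D=\lambda Q^{-1}$. Then
\[
\lambda^{-p/(p+1)}Q\Delta(\lambda^{-1/(p+1)}\zeta)\to\zeta I+\zeta^{-p}QN,
\]
so $\zeta^{p+1}=-\nu$ has no root with positive real part. This forces $p=1$ and $\nu>0$.

Consequently the limit $P$ exists. Letting $s\to0$ in $(s^{-1}\Delta^{-1})(s\Delta)=I$ shows that $P$ is invertible. The preceding paragraph now shows that $QP$ has only positive eigenvalues for every $Q\succ0$. Letting $Q\to XX^\top$, we see that $X^\top PX$ has real nonnegative eigenvalues for every real matrix $X$ with $n$ rows. Single columns give $P^{\sym}\succeq0$. In any plane choose a basis $x,y$ with $x^\top P^{\sym}y=0$, and take $X=[tx\ \ y/t]$. The eigenvalues are real only if
\[
\big|t^2x^\top Px-t^{-2}y^\top Py\big|\ge\big|x^\top(P-P^\top)y\big| .
\]
The infimum of the left side over $t>0$ is zero. Hence $P=P^\top$, and so $P\succ0$.
\end{proof}

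The next lemma uses the Lyapunov--Schmidt method for periodic solutions \citep{H}. The first harmonic is prescribed, and the linear coefficients of the plant serve as unknowns.

Given a finite set $\Sigma\subset(0,\infty)$, call $\omega>0$ \emph{admissible} if $\operatorname{dist}(\omega_0/\omega,\mathbb Z)\ge d_\Sigma:=1/(4|\Sigma|+4)$ for all $\omega_0\in\Sigma$. The excluded values of $1/\omega$ have upper density at most $2d_\Sigma|\Sigma|<1$, so arbitrarily small admissible $\omega$ exist.

\begin{lem}\label{periodic}
Let $P\succ0$ and let $G$ be smooth, odd in $v$ and $P$-active. Let $Z$ be a real rational matrix that is $O(s)$ at infinity, and whose poles on the imaginary axis are simple and lie in $\pm i\Sigma$. There are $\eps,\kappa_0>0$ and an ellipse $y_1$ with the following property. For all sufficiently small admissible $\omega$ and all sufficiently small $h\in H^1$, equation \eqref{slow} has a solution $(y,D,\kappa)$ with
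\[
y\in y_1+\Pi_2H^2,\qquad D=D^\top,\qquad\|D\|\le\tfrac12\lambda_{\min}(P),\qquad\kappa\ge\kappa_0 .
\]
For fixed $\omega$, this solution depends smoothly on $h$.
\end{lem}

\begin{proof}
Let $\check y(\tau)=y(-\tau)$. Since $G$ is odd in $v$, we have $G[\check y](\tau)=-G[y](-\tau)$ and $W(\check y)=-W(y)$. The operator $\partial+\partial^{-1}$ anticommutes with this reflection. So replacing $y_1$ by $\check y_1$ in \eqref{tests} replaces $z_1$ by $\check z_1$ and changes the signs of both $W_1$ and $W_2$. We may therefore choose $y_1=p_1\cos\tau+p_2\sin\tau$ so that the first nonzero number among $W_1,W_2$ is negative.

As $D$ ranges over the symmetric matrices, $(Dp_1,Dp_2)$ ranges over all pairs $(w_1,w_2)$ with $p_1^\top w_2=p_2^\top w_1$. Hence $Dy_1'$ ranges over all first harmonics orthogonal to $y_1$. The linear map $(D,\kappa)\mapsto Dy_1'+\kappa y_1$ is thus onto the first harmonics. Let $\Gamma$ be a linear right inverse of it.

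On the harmonics $|k|\ge2$, let $\mathcal L_\omega$ have the symbol
\[
i(k-1/k)P-\omega^3k^2I+\omega Z(ik\omega).
\]
The first two terms form a normal matrix whose singular values are at least $\frac34|k|\lambda_{\min}(P)$. For admissible $\omega$ and $\omega_0\in\Sigma$, the quantity $\big||k|\omega-\omega_0\big|^{-1}$ is at most $2/\omega_0$ if $|k|\omega\le\omega_0/2$. Otherwise it is at most $1/(d_\Sigma\omega)\le2|k|/(d_\Sigma\omega_0)$. Since the imaginary poles are simple, $Z(ik\omega)=O(|k|)$ uniformly in admissible $\omega\le1$. It follows that $\mathcal L_\omega^{-1}:\Pi_2H^1\to\Pi_2H^2$ is uniformly bounded for small admissible $\omega$. It converges strongly to $\mathcal L_0^{-1}$ as $\omega\to0$, because it converges on each harmonic.

Write $y=y_1+z$. Since $(\partial+\partial^{-1})y_1=0$, equation \eqref{slow} holds if
\begin{align*}
(D,\kappa)&=-\Gamma\,\Pi_1\big(\eps G[y]+h+\omega^3y_1''+\omega Z(\omega\partial)y_1\big),\\
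z&=-\mathcal L_\omega^{-1}\big(Dz'+\kappa z+\Pi_2(\eps G[y]+h)\big).
\end{align*}
Write this as $X=\mathcal T_\omega(X)$, where $X=(D,\kappa,z)$ and $z\in\Pi_2H^2$. On the ball $\|X\|\le\rho\le1$, the map $\mathcal T_\omega$ has size $O(\rho^2+|\eps|+\omega+\|h\|_{H^1})$ and Lipschitz constant $O(\rho+|\eps|)$, uniformly in $\omega$. Fix a small $\rho\le\frac12\lambda_{\min}(P)$. For small $\eps$, $\omega$ and $h$, including $\omega=0$, the map sends the ball into its interior and has Lipschitz constant at most $\frac12$. Its fixed point $X_\omega$ is smooth in $(\eps,h)$, and uniformly Lipschitz in $h$. Moreover,
\[
\|X_\omega-X_0\|\le2\|\mathcal T_\omega(X_0)-\mathcal T_0(X_0)\|\to0\qquad(\omega\to0).
\]

At $\omega=0$ and $h=0$ we have $X_0=O(\eps)$, and so $z=\eps z_1+O(\eps^2)$. Take the inner product of \eqref{slow} with $y$. By symmetry of $P$ and $D$, the terms $(P+D)y'$ and $P\partial^{-1}y$ contribute nothing. Therefore
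\[
\kappa\langle y,y\rangle=-\eps W(y)=-\eps W_1-\eps^2W_2+O(\eps^3).
\]
Fix a small $\eps>0$ for which this is positive, and let $\kappa_0$ be half of the resulting $\kappa$. The bound $\kappa\ge\kappa_0$ persists for small admissible $\omega$ and small $h$.
\end{proof}

The third lemma is the classical uniqueness theorem for Abel's integral equation.

\begin{lem}\label{abel}
Let $\phi:\R\to\R$ be continuous and even, and let $j\ge1$ be an integer. If $\int_{-1}^1\phi(\sigma x)(1-x^2)^{j-1/2}\dd x=0$ for all $\sigma>0$, then $\phi=0$.
\end{lem}

\begin{proof}
With $\psi(t)=\phi(\sqrt t)/\sqrt t$, the hypothesis reads $\int_0^s\psi(t)(s-t)^{j-1/2}\dd t=0$ for all $s>0$. Convolution with $s^{-1/2}$ gives $\int_0^s\psi(t)(s-t)^j\dd t=0$. Differentiating $j+1$ times gives $\psi=0$.
\end{proof}

\citet{ABB} characterized Hessian metrics $E$ by exactness of all the forms $(q-c)^\top E(q)\dd q$. The second part of the last lemma reaches the same conclusion for bounded $E$, using only ellipses centred at $c$.

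\begin{lem}\label{integrable}
Let a damper $g$ satisfy \eqref{first} for all $c,p_1,p_2\in\R^m$ and $\sigma>0$. Then \eqref{R} holds. If in addition $g=E(q)v$, then $E=\nabla^2S$ for some $S$.
\end{lem}

\begin{proof}
In \eqref{first} replace $(y,\sigma)$ by $(\rho y,1/\rho)$, divide by $\rho$, and let $\rho\to0$. Since $y=-y''$, the form $g(c,v)^\top\mathrm dv$ has zero integral along every ellipse centred at $0$. Let $\Theta(v)$ be the skew part of $\frac{\partial g}{\partial v}(c,v)$, which is even in $v$. Stokes' theorem gives
\[
\iint_{s^2+t^2\le1}p_2^\top\Theta(sp_1+tp_2)p_1\dd s\dd t=0 .
\]
Replace $(p_1,p_2)$ by $(\sigma p_1,\rho p_2)$, divide by $\sigma\rho$, and let $\rho\to0$. We obtain
\[
\int_{-1}^1p_2^\top\Theta(\sigma sp_1)p_1\sqrt{1-s^2}\dd s=0\qquad(\sigma>0).
\]
Lemma~\ref{abel} gives $\Theta(v)v=0$ for all $v$. Consequently
\[
\nabla_vR(c,v)=\int_0^1\Big[g(c,tv)+t\frac{\partial g}{\partial v}(c,tv)^\top v\Big]\mathrm dt=\int_0^1\frac{\mathrm d}{\mathrm dt}\big[t\,g(c,tv)\big]\dd t=g(c,v).
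\]

Now let $g=E(q)v$. By the first part, $E$ is symmetric. The case $m=1$ is trivial, so let $m\ge2$. Then $E$ is bounded by Assumption~\ref{as2}. Fix $c$ and $A=[p_1\ p_2]$, and define on $\R^2$
\[
\hat E(x)=A^\top E(c+Ax)A,\qquad N_i=\partial_1\hat E_{i2}-\partial_2\hat E_{i1}\quad(i=1,2).
\]
By \eqref{first}, Green's theorem and the symmetry of $\hat E$, we have $\int_{\mathcal E}x^\top N(x_0+x)\dd x=0$ for every $x_0$ and every solid ellipse $\mathcal E$ centred at $0$. Shrinking $\mathcal E$ gives
\[
\operatorname{tr}\Big(\frac{\partial N}{\partial x}(x_0)\int_{\mathcal E}xx^\top\dd x\Big)=0 .
\]
These moment matrices fill the positive definite cone. So $\partial_1N_1=\partial_2N_2=0$ and $\partial_2N_1=-\partial_1N_2$ everywhere, which makes $N$ affine. Green's theorem on a disc of radius $r$ now gives
\[
\pi r^2N(x_0)=\oint_{|x-x_0|=r}\hat E(x)\dd x=O(r).
\]
Letting $r\to\infty$ shows that $N=0$.

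The identity $N_1(0)=0$ says that $p_1^\top(\partial_{p_1}E)p_2=p_1^\top(\partial_{p_2}E)p_1$ at $c$, where $\partial_p$ is the directional derivative. Polarization in $p_1$ gives $\partial_iE_{jk}+\partial_jE_{ik}=2\partial_kE_{ij}$. Subtracting the same identity with $j$ and $k$ exchanged gives $\partial_jE_{ik}=\partial_kE_{ij}$. A smooth symmetric matrix field on $\R^m$ with this property is a Hessian, by two applications of the Poincar\'e lemma \citep[Lemma~A2]{XZ}.
\end{proof}

\end{document}
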